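# A Sharp Dimension-Free Lower Bound for Stochastic Approximation Under the Bendixson–Dulac Condition

Claude

*Autonomous unpublished manuscript*

## Summary

We study how many observations are needed to find a point where a regression function has norm at most $\varepsilon$. The function is continuously differentiable on a compact convex invariant set. Its flow contracts areas, as in Dulac's criterion, and satisfies a Lyapunov dimension bound with exponent $d\in(1,2)$. The observations are unbiased, with variance at most $\sigma^2$.

Fix sufficiently large constants in these hypotheses and leave the dimension of the space unrestricted. We prove that every adaptive procedure then needs, in the worst case, of the order of

$$\varepsilon^{-d}(1+\sigma^2\varepsilon^{-2})$$

observations. This holds for randomized procedures if $\sigma>0$ and for deterministic ones if $\sigma=0$. The examples have a single root, which is linearly stable and attracts every trajectory. The bound is exact up to a constant factor. For fixed $\sigma>0$ it is attained by a randomly chosen iterate of the projected Robbins–Monro procedure with steps $t^{-2/(2+d)}$.

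**Key words:** Robbins–Monro procedure, Dulac's criterion, Lyapunov dimension, lower bound, minimax rate.

## Contents

1. Motivation and setting of the problem
2. A lower bound for all procedures
3. Construction of the regression function
4. Attainability of the bound
5. Conclusions

## 1 Motivation and setting of the problem

Let $K$ be a compact convex set in a Euclidean space of dimension at least two. We seek a root of a regression function $g$ on $K$ from observations $\Xi(t,x)$, independent in $t$, such that

$$\mathbf E\,\Xi(t,x)=g(x),\qquad \mathbf E\|\Xi(t,x)-g(x)\|^2\le\sigma^2. \tag{1}$$

With $\Pi$ the projection onto $K$, the Robbins–Monro procedure is

$$X^{t+1}=\Pi\big(X^t+\gamma_t\Xi(t,X^t)\big). \tag{2}$$

Kaniovski [9] proposed to analyse such procedures without a given Lyapunov function, using only the convergence of the trajectories of $\dot x=g(x)$. In the plane he verifies this by Dulac's criterion, and he asks for criteria in higher dimensions. His conclusion is qualitative. We determine how far it can be improved to a finite-time guarantee under the many-dimensional form of Dulac's criterion.

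Let $\phi_t$ be the flow of $g$, and let $\Lambda_1\ge\Lambda_2$ be the two largest singular values of its derivative $\phi_t'(x)$. For $1<d<2$ and $L\ge2$, the class $\mathcal G(d,L)$ is defined by three hypotheses.

**B1.** The set $K$ is forward invariant, and $g$ is continuously differentiable near $K$. The diameter of $K$, and the norms of $g$ and of its Jacobian on $K$, are at most $L$.

**B2.** $\Lambda_1\Lambda_2\le Le^{-t/L}$ for all $x\in K$, $t\ge0$.

**B3.** $\Lambda_1\Lambda_2^{\,d-1}\le L$ for all $x\in K$, $t\ge0$.

Hypothesis B1 is a quantitative form of the Lipschitz and invariance assumptions of [9]. In the plane, Liouville's formula gives B2, for some $L$, whenever $\operatorname{div}(hg)<0$ on $K$ with a positive Dulac function $h$. In any dimension, it suffices that the two largest eigenvalues of the symmetrized Jacobian have a negative sum on $K$.

Hypothesis B3 is the non-strict form of the Douady–Oesterlé condition [7], which bounds the Lyapunov dimension by $d$. It serves to grade the class. Indeed, $\Lambda_2\ge e^{-Lt}$, so B1 and B2 imply B3 with $d=2-L^{-2}$.

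That area contraction drives trajectories to the stationary points is due to Smith [13] and to Li and Muldowney [10]. See [1] for a recent treatment of the Bendixson criterion. Benaïm [3] showed that limit sets of stochastic approximation are chain recurrent, and Benaïm and Hirsch [4] treated area-decreasing planar systems. These results give no rates.

Finite-time bounds are known when a suitable Lyapunov function with Lipschitz gradient is given [6]. For gradients with a bounded Lipschitz constant and a bounded initial function gap, the optimal number of observations is of order $\varepsilon^{-2}(1+\sigma^2\varepsilon^{-2})$. The upper bound is in [8], and the lower bounds are due to Carmon et al. [5] and Arjevani et al. [2]. These are the results closest to ours.

We prove that for $\mathcal G(d,L)$ with $L$ large, the first factor $\varepsilon^{-2}$ becomes exactly $\varepsilon^{-d}$. From [11] and [5] we take the idea of a chain of coordinates that must be discovered in order. From [2] we take the idea of hiding the next coordinates behind a rare event. The chain itself has to be built differently, because Theorem 2 below shows that the examples of [2, 5] cannot lie in a fixed class $\mathcal G(d,L)$. We do not use the convergence theorem of [9].

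## 2 A lower bound for all procedures

A *procedure* knows $K$ and all numerical parameters. It chooses each observation point in $K$ as a measurable function of the earlier observations and of an independent random seed. After $n$ observations it returns a point $\hat X\in K$. This covers (2) with adaptive steps, averaging and momentum. A procedure without a seed is *deterministic*.

**Theorem 1.** *For every $d\in(1,2)$ there are positive constants $L_0,c_0,\varepsilon_0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$ and $\sigma\ge0$. Then there is a compact convex set $K$, of dimension depending on $d,\varepsilon,\sigma$, such that every procedure using*

$$n\le c_0\,\varepsilon^{-d}(1+\sigma^2\varepsilon^{-2})$$

*observations, assumed deterministic if $\sigma=0$, has*

$$P\{\|g(\hat X)\|>\varepsilon\}\ge0.9$$

*for some $g\in\mathcal G(d,L_0)$ on $K$ and some observations satisfying (1). This $g$ has a single root, which is linearly stable and attracts every trajectory in $K$.*

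Thus the examples satisfy the dynamical hypotheses A1, A2 and A5 of [9] on $K$, with no unstable roots. The theorem rests on the following statement, proved in Section 3. Write $\mathbb B^m$ for the closed unit ball of $\mathbf R^m$.

**Proposition.** *For every $d\in(1,2)$ there are positive constants $L_0,c_1,\bar y$ and an integer $D\ge1$ such that the following holds for all small $\delta>0$. There are an integer $N\ge\delta^{-d}$ and a continuous map*

$$F=(h,\chi,k):\ \{(z,R,y):z\in\mathbf R^N,\ \|z\|\le R\le1,\ \delta\le y\le\bar y\}\to\mathbf R^N\times\mathbf R\times\mathbf R .$$

*For every $m>N$ and every linear isometry $U:\mathbf R^N\to\mathbf R^m$, the function*

$$g_U(x,y)=(Uh-\chi x,\ k),\qquad (h,\chi,k)=F(U^{\top}x,\|x\|,y), \tag{3}$$

*belongs to $\mathcal G(d,L_0)$ on $K=\mathbb B^m\times[\delta,\bar y]$. It has a single root, linearly stable and attracting all of $K$. Moreover, with $z=U^\top x$:*

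*(i) if $j\ge N/2$ is an integer and $z_i=0$ for $i>j$, then $h_i=0$ for $i>j+D$, and $\sum_{i>j}h_i^2\le\delta^2$;*

*(ii) if $z_i=0$ for $i>2N/3$, then $\|g_U(x,y)\|>2c_1\delta$.*

**Proof of Theorem 1.** Put $\delta=\varepsilon/c_1$ and $q=\delta^2/(\delta^2+\sigma^2/2)$. It suffices to treat $n=\lfloor N/(200Dq)\rfloor$. For small $\varepsilon_0$ we have $n\ge1$ and $2N/3-\lceil N/2\rceil\ge N/7$. We regard $\hat X$ as observation point number $n+1$.

*The case $\sigma=0$.* Take $m=N+n+1$ and $j_t=\lceil N/2\rceil+D(t-1)$. Fix the first $j_1$ columns of $U$.

When the procedure names its $t$-th point $(x^t,y^t)$, choose the next $D$ columns orthogonal to the earlier columns and to $x^1,\dots,x^t$. All later columns will also be orthogonal to $x^t$. By (i), the columns chosen so far determine $g_U(x^t,y^t)$, and we return this value.

After the last point, complete $U$ in the same way. Since $j_{n+1}\le2N/3$, property (ii) gives $\|g_U(\hat X)\|>\varepsilon$.

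*The case $\sigma>0$.* Let the columns of $U$ be the standard basis vectors numbered $\pi(1),\dots,\pi(N)$, where $\pi$ is a uniformly random injection into $\{1,\dots,m\}$. Let $P_j$ keep the first $j$ coordinates of $\mathbf R^N$.

Define $g^1_j$ by (3), but with $F$ evaluated at $(P_jU^\top x,\|x\|,y)$. Define $g_j^0$ in the same way, replacing also $h$ by $P_jh$. By (i), $\|g_j^1-g_j^0\|\le\delta$ for $j\ge N/2$.

For $\tau>0$, let $j(x)$ be the least integer $j\ge N/2$ such that $|x_{\pi(i)}|\le\tau$ for $j<i\le N$. Put $\varrho=\min(\sigma^2/2,1/(50n))$. Both $F$ and

$$\|g_U\|^2=\|h\|^2-2\chi\langle h,z\rangle+\chi^2R^2+k^2$$

are uniformly continuous functions of $(z,R,y)$ that do not depend on $m$. Using (ii), we can therefore choose $\tau$, independently of $m$, so that

$$\|g_U-g^1_{j(x)}\|\le\varrho\ \text{ on }K,\qquad \|g_U(x,y)\|>\varepsilon\ \text{ if }j(x)\le2N/3. \tag{4}$$

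Let $\xi_t,\xi_t'$ be independent Bernoulli variables with means $q$ and $\varrho$. With $j=j(x)$, set

$$\Xi(t,(x,y))=g_j^0+\frac{\xi_t}{q}(g_j^1-g_j^0)+\frac{\xi_t'}{\varrho}(g_U-g_j^1). \tag{5}$$

The mean is $g_U$, and the variance is at most $\delta^2(1-q)/q+\varrho\le\sigma^2$.

Put $j_t=\min\big(N,\lceil N/2\rceil+D\sum_{i<t}\xi_i\big)$. Consider an auxiliary run of the procedure with two changes. The last term of (5) is omitted, and at step $t$ the index $j$ is computed by inspecting only $x_{\pi(i)}$ with $i\le j_t$.

By (i) and induction, the $t$-th point of the auxiliary run depends on $\pi$ only through $\pi(1),\dots,\pi(j_t)$. Condition on these values, on the seed and on all the $\xi_i$. Each remaining $\pi(i)$ is then uniform over at least $m-N$ indices. A point of $\mathbb B^m$ has at most $\tau^{-2}$ coordinates of modulus above $\tau$. Hence, in the auxiliary run,

$$P\{j(x^t)>j_t\text{ for some }t\le n+1\}\le\frac{(n+1)N}{\tau^2(m-N)}\le\frac1{50}$$

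for large $m$. The probability that some $\xi'_t$ with $t\le n$ equals one is at most $1/50$. By Markov's inequality, $P\{j_{n+1}>2N/3\}\le7Dqn/N\le7/200$.

Outside these three events the two runs coincide, and (4) gives $\|g_U(\hat X)\|>\varepsilon$. Averaged over $\pi$, this has probability above $0.9$, so the same holds for some fixed $\pi$. ∎

## 3 Construction of the regression function

We now prove the Proposition. The point $x$ will represent a signed measure on $[0,1]$, and $y$ a scale. The field first raises $y$ until $x$ looks like a point mass at that scale. It then lowers $y$ while concentrating the measure. At coarse scales, mass on the right half of the interval moves backward and so reveals no new coordinate. It advances to the root only at the finest scale.

Put $H=1/d\in(1/2,1)$. Take $\eta>0$ small enough in terms of $d$, and then $\delta$ small enough in terms of $d$ and $\eta$. Set

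$$\bar y=\eta^{-3},\qquad \omega=\frac{\eta}{1+\bar y^d},\qquad N=\Big\lceil\frac{400}{\eta\delta^d}\Big\rceil .$$

In this section $C$ and the constants in $O(\cdot)$ depend only on $d$, while $C'$ and $c'$ may also depend on $\eta$. None depends on $\delta$ or $m$.

### Step 1. The space

Let $[r]$ be the unit mass at a point $r$ of the grid $\{0,1/N,\dots,1\}$. Let $E$ be the $N$-dimensional space of signed measures on the grid with total mass zero. Using the Fourier transform, give it the Euclidean norm

$$\|z\|^2=c_H\int_{\mathbf R}|\hat z(\xi)|^2|\xi|^{-1-2H}\,\mathrm d\xi ,$$

where $c_H$ is chosen so that $\|[r]-[r']\|=|r-r'|^H$. This is the classical realization of that metric by a screw line [12]. We need two estimates.

First, if $z\in E$ has total variation $|z|$ and is carried by an interval of length $l$, then

$$\|z\|\le\tfrac12|z|\,l^H, \tag{6}$$

because $z$ is $|z|/2$ times a mixture of differences $[r]-[r']$.

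Second, let $f$ be locally absolutely continuous, with $f'$ square integrable and of bounded variation. Then, for all $u\in\mathbf R$ and $\ell>0$,

$$\Big|\int f\Big(\frac{r-u}{\ell}\Big)\,z(\mathrm dr)\Big|\le C\big(\|f'\|_2+\operatorname{Var}f'\big)\,\ell^{-H}\|z\|. \tag{7}$$

Indeed, integration by parts, Plancherel's identity and the Cauchy–Schwarz inequality bound the left side by

$$C\ell^{-H}\|z\|\Big(\int|\widehat{f'}(\xi)|^2|\xi|^{2H-1}\mathrm d\xi\Big)^{1/2}.$$

For $|\xi|\le1$ use $2H-1>0$. For $|\xi|>1$ use $|\widehat{f'}(\xi)|\le\operatorname{Var}f'/|\xi|$ and $H<1$.

Let $E'$ be a Euclidean space of dimension $m-N$. We identify $\mathbf R^m$ with the affine space $[0]+(E\oplus E')$, with origin $[0]$. In this identification, the columns of $U$ are the Gram–Schmidt basis obtained from $[i/N]-[0]$, $i=1,\dots,N$.

The *measure part* of $x$ is obtained by dropping its $E'$ component, and has total mass one. It is carried by $[0,j/N]$ exactly when $(U^\top x)_i=0$ for $i>j$. The probability measures on the grid form a convex set $\mathcal P\subset\mathbb B^m$.

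### Step 2. The position of a measure

From now on $\ell=y^d$, so that $\ell^H=y$. Write $s=(r-u)/\ell$, and let $x\{f\}$ be the integral of $f(s)$ against the measure part of $x$. We use the same notation for vectors of $E\oplus E'$. Put

$$\Phi(s)=3\big[(1+s^2)^{1/6}-1\big],\qquad \psi(s)=\Phi'(s)=s(1+s^2)^{-5/6}.$$

Estimate (7) applies to each function $s^i\Phi^{(j)}(s)$ with $0\le i\le j\le3$. We also have

$$|\psi|\le1,\qquad |\psi-s|\le|s|^3,\qquad \Phi/3\le s\psi\le C\Phi,\qquad |\psi'-1|+|s\psi'-\psi|\le C\Phi. \tag{8}$$

Let $V$ be the relatively open set of points $(x,y)\in K$ with

$$\operatorname{dist}(x,\mathcal P)<3\eta^2y,\qquad \min_u x\{\Phi\}<5\eta .$$

The minimum exists because $x\{\Phi\}\to\infty$ as $|u|\to\infty$.

**Lemma 1.** *On $V$ the minimizer $u=u(x,y)$ is unique and smooth. At this minimizer,*

$$x\{\psi\}=0,\qquad x\{\psi'\}=1+O(\eta),\qquad x\{s\psi'\}=O(\eta),\qquad |u|\le C, \tag{9}$$

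*and along any differentiable path in $V$,*

$$x\{\psi'\}\,\dot u=\ell\,\dot x\{\psi\}-\dot\ell\,x\{s\psi'\}. \tag{10}$$

*If the measure part of $x$ is carried by $[0,b]$, then*

$$-C\eta^2\ell\le u\le b+C\eta^2\ell. \tag{11}$$

**Proof.** Write $x=\mu+z$, where $\mu$ is the nearest point of $\mathcal P$. By (7), $z\{f\}=O(\eta^2)$ for each of our test functions, uniformly in $u$.

If $x\{\Phi\}<5\eta$ at some $u$, then $\mu\{\Phi\}\le6\eta$ there. So more than half of $\mu$ lies within $C\sqrt\eta\,\ell$ of $u$, and any two such values of $u$ differ by $O(\sqrt\eta\,\ell)$. Between them $\mu\{\Phi\}=O(\sqrt\eta)$, and (8) gives $x\{\psi'\}\ge1/2$. Thus $x\{\Phi\}$ is strictly convex there, and its minimizer is unique and nondegenerate.

The first three relations in (9) now follow from minimality and (8). The implicit function theorem gives smoothness and (10).

Suppose $u>b$. Put $\theta=\min(1,(u-b)/\ell)$ and $f(s)=\psi(\min(s,-\theta))$. On the support of $x$ we have $f=\psi$, so $x\{f\}=0$. On the other hand, $f\le0$ everywhere and $f\le-\theta/2$ for $|s|\le1$. Hence $\mu\{f\}\le-\theta/4$. Since (7) applies to $f$ uniformly in $\theta$, we get $\theta\le C\eta^2$. This is the upper bound in (11), and the lower bound is symmetric.

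For $\ell\le1$, (11) with $b=1$ gives $|u|\le C$. Let $\ell>1$ and $u>1$. By (11), $-2\le s\le-(u-1)/\ell$ on $[0,1]$, so $\mu\{\psi\}\le-(u-1)/(4\ell)$. Restrict $r\mapsto\psi((r-u)/\ell)$ to $[0,1]$, extend it by constants, and apply (7) at scale one. Since $\|z\|\le1$, this gives $|z\{\psi\}|\le C/\ell$. Thus $u\le C$. The case $u<0$ is symmetric. ∎

In particular, (9) and (10) give

$$\|\nabla_xu\|\le C\ell/y,\qquad |y\,\partial_yu|\le C\eta\ell. \tag{12}$$

### Step 3. The field on $V$

Define

$$\lambda=\frac{\eta\ell}{1+\eta\ell},\qquad \zeta=\frac14+\frac{\delta}{2y},\qquad a=\lambda(\zeta-u),\qquad p=u+a .$$

Then $\omega\ell\le\lambda\le\eta\ell$, $\lambda N\ge200$ and $|a|\le C\lambda$. Moreover $p=(1-\lambda)u+\lambda\zeta$ and $(1-\lambda)\eta\ell=\lambda$. So, in the situation of (11),

$$\lambda/5\le p\le b+\lambda(\zeta-b+C\eta). \tag{13}$$

Taking $b=1$ shows that $p\le1-\lambda/5$ throughout $V$.

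Fix a smooth $\beta\ge0$ that is positive exactly on $(-1,1)$. Let $\nu(p,\lambda)\in\mathcal P$ have weights proportional to $\beta(100(r-p)/\lambda)$. Its partial derivatives have mass zero and total variation $O(1/\lambda)$. By (6),

$$\|\partial_p\nu\|+\|\partial_\lambda\nu\|\le C\lambda^{H-1}. \tag{14}$$

Put $v=\nu(p,\lambda)$ and $v^\pm=\nu(p\pm\lambda/20,\lambda)$. These measures are carried by $|r-p|\le0.06\lambda$, where $|s|\le C\lambda/\ell\le C\eta$. Their mutual distances are at most $\lambda^H\le\eta^Hy$. By (8), $\ell v^\pm\{\psi\}$ is within $\lambda/50$ of $a\pm\lambda/20$.

Define $w=(1-\alpha)v^-+\alpha v^+$ by the linear equation

$$\ell\,w\{\psi\}=a\,x\{\psi'\}-\omega d\,\ell\,(1-\delta/y)\,x\{s\psi'\}. \tag{15}$$

The right side is $a+O(\eta\lambda)$. Hence $0<\alpha<1$ and $w\in\mathcal P$. On $V$ set

$$G(x,y)=\big(w-x,\ -\omega(y-\delta)\big).$$

By (10) and (15), the flow of $G$ satisfies exactly

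$$\dot y=-\omega(y-\delta),\qquad \dot u=\lambda(\zeta-u),\qquad \dot x=w-x. \tag{16}$$

Regard $w$ for a moment as a function of three independent arguments $x,u,y$. Consider the right side of (15) and the two numbers $\ell v^\pm\{\psi\}$. Each has gradient $O(\lambda/y)$ in $x$, by (7). Direct differentiation shows that each has derivative $O(1)$ in $u$ and $O(\lambda/y)$ in $y$. The coefficient of $\alpha$ in (15) is at least $0.06\lambda$. Together with (14), this gives

$$\|\partial_xw\|\le C\eta^H\le\tfrac12,\qquad \|\partial_uw\|\le C\lambda^{H-1}\le C'y/\ell,\qquad \|\partial_yw\|\le C. \tag{17}$$

By (12) and (17), the Jacobian of $G$ is bounded by $C'$.

### Step 4. A trapping region

On $V$, with $u=u(x,y)$, define the continuously differentiable function

$$Q=Q_1+Q_2+Q_3=\frac{\operatorname{dist}(x,\mathcal P)^2}{\eta^4y^2}+\frac{x\{\Phi\}}{\eta}+\frac{\|x-v\|^2}{y^2}.$$

Put $Q=\infty$ outside $V$. We have $Q_2\ge-C\eta$, and at the relative boundary of $V$ either $Q_1=9$ or $Q_2=5$. So $\{Q\le4\}$ is a compact subset of $V$. On it, (7), (12) and (14) give

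$$\|\nabla Q\|\le C'/y,\qquad \|G\|\le Cy. \tag{18}$$

**Lemma 2.** *(a) Where $1\le Q\le4$, we have $\langle\nabla Q,G\rangle\le-1/2$ and $y\,\partial_yQ\le-1/4$.*

*(b) Put $\Delta(x)=\min_r\|x-[r]\|$. If $\Delta(x)\le\eta^3y$, then $Q<1$.*

**Proof.** (a) First differentiate in the direction $(w-x,0)$.

- Since $w\in\mathcal P$ and $\mathcal P$ is convex, $\dot Q_1\le-2Q_1$.
- Since $u$ is a minimizer and $w\{\Phi\}=O(\eta^2)$, we have $\dot Q_2\le-Q_2+C\eta$.
- By (10), $\dot u=O(\lambda)$, so $\|\dot v\|\le C\lambda^H$ by (14). Hence $\dot Q_3\le-2Q_3+C\eta^H$.

The derivative of $Q$ in this direction is therefore at most $-Q+C\eta^H$.

Next fix $x$ and vary $y$. By (12), $y\,\partial_yp=(1-\lambda)O(\eta\ell)+O(\lambda)=O(\lambda)$. Hence $\|y\,\partial_yv\|\le C\lambda^H$, and

$$y\,\partial_yQ=-2Q_1-\frac d\eta\,x\{s\psi\}-2Q_3+O(\eta^H).$$

Apply (8) to $\mu$ and (7) to $x-\mu$. This yields $-C\le y\,\partial_yQ\le-Q/3+C\eta^H$. Since $\omega\le\eta$, both claims follow for small $\eta$.

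(b) Suppose $\|x-[r]\|\le\eta^3y$. By (7), $x\{\Phi\}=\Phi((r-u)/\ell)+O(\eta^3)$ for every $u$. So $(x,y)\in V$, $Q_1+Q_2=O(\eta^2)$, and the minimizer satisfies $|u-r|\le C\eta^{3/2}\ell$. Then $|p-r|\le C\eta\ell$, and (6) gives $Q_3=O(\eta^{2H})$. ∎

### Step 5. The field on $K$

Let $\vartheta$ be a smooth function with values in $[0,1]$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty]$. Put

$$\rho(x,y)=\Big(\sum_r\big(y^2+\|x-[r]\|^2\big)^{-N/2}\Big)^{-1/N}.$$

This smooth function is 1-Lipschitz, and it lies between $\frac12(y^2+\Delta^2)^{1/2}$ and $(y^2+\Delta^2)^{1/2}$. Define

$$g=\chi G+\big(0,\ 4\omega(1-\vartheta(Q))\rho\big),\qquad \chi=\vartheta(Q-1),$$

where $\chi G=0$ outside $V$.

This has the form (3), with $Uh=\chi\,(w-[0])$. Indeed, the $E'$ component of $x$ enters $h,\chi,k$ only through its norm.

The formulas define a continuously differentiable function near $K$. The cutoffs vary only where $Q\le3$. There (18) holds and $\rho\le Cy$. So $g$ and its Jacobian are bounded by $C'$.

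The ball $\mathbb B^m$ is invariant because $w\in\mathbb B^m$. At $y=\delta$ we have $\dot y\ge0$. At $y=\bar y$, Lemma 2(b) gives $Q<1$, so $\dot y<0$. This proves B1.

Now follow a trajectory. While $Q\ge3$, the point $x$ is at rest and $\dot y\ge2\omega\Delta(x)$. By Lemma 2(b), this lasts at most $1/(\omega\eta^3)$. Where $1\le Q\le3$, one of $\chi$ and $1-\vartheta(Q)$ equals one, so Lemma 2(a) gives

$$\dot Q\le-\omega/2. \tag{19}$$

Thus every trajectory enters $\{Q\le1\}$ within time $C'$ and stays there. On that set $g$ and $G$ agree, together with their Jacobians.

### Step 6. Contraction and the root

A time interval of length $C'$ changes singular values by at most a constant factor. So we may start in $\{Q\le1\}$.

Let $(\tilde x,\tilde y)$ solve the variational equation with an initial vector of norm one, and let $\tilde u$ be the induced variation of $u$. By (12), (16) and (17),

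$$|\tilde y(t)|\le e^{-\omega t},\qquad \dot{\tilde u}=-\lambda\tilde u+O(y^{d-1})\,\tilde y,\qquad |\tilde u(0)|\le Cy(0)^{d-1}, \tag{20}$$

$$\frac{\mathrm d}{\mathrm dt}\|\tilde x\|\le-\tfrac12\|\tilde x\|+C'\big(y^{1-d}|\tilde u|+|\tilde y|\big). \tag{21}$$

The function $y(t)$ is nonincreasing and at least $e^{-\omega t}y(0)$. So (20) gives $|\tilde u(t)|\le C'y(0)^{d-1}$, and then (21) gives

$$\Lambda_1(t)\le C'e^{(d-1)\omega t}.$$

To bound $\Lambda_2(T)$, restrict to the initial vectors for which $\tilde u(T)=0$. They form a subspace of codimension at most one. Since $\lambda\le\bar y^{d-1}(\delta+\bar ye^{-\omega t})$ and $\delta$ is small,

$$\int_t^{t'}\lambda\le C'+\tfrac12\omega(t'-t)\qquad(t\le t').$$

Solving (20) backward from $T$, we obtain

$$|\tilde u(t)|\le C'y(t)^{d-1}\int_t^Te^{\omega(t'-t)/2}e^{-\omega t'}\,\mathrm dt'\le C'y(t)^{d-1}e^{-\omega t}.$$

Now (21) gives $\|\tilde x(T)\|\le C'e^{-\omega T}$. By the min–max principle, $\Lambda_2(T)\le C'e^{-\omega T}$. Therefore

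$$\Lambda_1\Lambda_2\le C'e^{-(2-d)\omega t},\qquad \Lambda_1\Lambda_2^{\,d-1}\le C'.$$

These are B2 and B3 for a suitable $L_0$.

By (16), $y\to\delta$ and $u\to3/4$ along every trajectory. So the right side of (15) tends to zero, and $w$ tends to a measure $w^*$ that does not depend on the trajectory. Every trajectory thus converges to $(w^*,\delta)$, which is the only root. At this root, (20) and (21) show that all variations decay exponentially. Hence the root is linearly stable.

### Step 7. Properties (i) and (ii)

Let the measure part of $x$ be carried by $[0,b]$, with $b=j/N\ge1/2$. If $\chi=0$, then $h=0$ and (i) is clear. Otherwise, by (13), the support of $w$ ends no later than

$$b+\lambda(\zeta-b+0.06+C\eta).$$

If $y\ge4\delta$, then $\zeta\le3/8$, so $w$ is carried by $[0,b]$. If $y<4\delta$, then $w$ is carried by $[0,b+\lambda]$, and $\lambda\le16\eta\delta^d\le7000/N$. Moving the mass beyond $b$ to the point $b$ changes $w$ by at most $\lambda^H\le4\eta^H\delta\le\delta$ in norm. This proves (i) with $D=7000$.

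For (ii), note that $\|g\|\ge2\omega y$ where $Q\ge3$. Where $1\le Q\le3$, (18) and (19) give $\|g\|\ge c'y$. Where $Q\le1$, (12), (16) and $\lambda\ge\omega\ell$ give

$$y-\delta\le\|g\|/\omega,\qquad |\zeta-u|\le C\|g\|/(\omega y).$$

So for small $c_1$, the inequality $\|g\|\le2c_1\delta$ forces $Q\le1$, $y\le2\delta$ and $u\ge0.7$. By (11), the measure part of $x$ is then not carried by $[0,2/3]$. This proves (ii) and the Proposition. ∎

## 4 Attainability of the bound

In this section $C$ and $c$ depend only on $d$ and $L$. In particular, they do not depend on the dimension.

**Theorem 2.** *Let $g\in\mathcal G(d,L)$, let (1) hold, and let $0<\varepsilon\le1$.*

*(a) Suppose the steps in (2) are deterministic and, on an interval $I$ of indices, satisfy $0<\gamma_t\le\varepsilon$, $\gamma_t\sigma^2\le\varepsilon^2$ and $\sum_I\gamma_t\ge\varepsilon^{-d}$. Then*

$$\sum_I\gamma_t\,\mathbf E\|g(X^t)\|\le C\varepsilon\sum_I\gamma_t .$$

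*(b) There is a procedure, deterministic if $\sigma=0$, that uses at most $C\varepsilon^{-d}(1+\sigma^2\varepsilon^{-2})$ observations and has $P\{\|g(\hat X)\|\le\varepsilon\}\ge0.9$.*

Part (b) matches Theorem 1 for every $\sigma$. For fixed $\sigma$, apply (a) with $\gamma_t=t^{-2/(2+d)}$ and $I=[n/2,n]$. An iterate chosen uniformly from $I$ then has $\mathbf E\|g\|=O(n^{-1/(2+d)})$. These steps satisfy the conditions $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$ imposed in [9].

The proof uses a family of potentials. They come from the homotopy formula behind the Poincaré lemma, applied along the flow.

**Lemma 3.** *For every $r>0$ there is a continuously differentiable function $W_r$ on $K$ such that*

$$\mathrm dW_r(g)=-r^d\frac{\|g\|^2}{r^2+\|g\|^2},\qquad \|\mathrm dW_r\|\le C\|g\|^{d-1}.$$

**Proof.** Consider the 1-form $\alpha=\langle g,\cdot\rangle/(r^2+\|g\|^2)$ and the function $f=\alpha(g)$. Then

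$$\|\alpha\|\le1/r,\qquad\|\mathrm df\|\le L/r,\qquad |\mathrm d\alpha(e,e')|\le2Lr^{-2}\|e\wedge e'\|.$$

Put $A(t)=\Lambda_1\Lambda_2$ and $\beta_t=\phi_t^*\big(\mathrm d\alpha(g,\cdot)\big)$. Since $\phi_t'(x)g(x)=g(\phi_tx)$, we have

$$\beta_t(g)=0,\qquad \|\beta_t\|\le2Lr^{-2}A(t)\|g\|.$$

By B2, the form $\Omega=\alpha+\int_0^\infty\beta_t\,\mathrm dt$ is continuous. Cartan's formula gives, for every $T\ge0$,

$$\Omega=\phi_T^*\alpha-\int_0^T\mathrm d(f\circ\phi_t)\,\mathrm dt+\int_T^\infty\beta_t\,\mathrm dt. \tag{22}$$

Integrate (22) around a triangle in $K$. The middle term contributes zero. As $T\to\infty$, the first contribution tends to zero by Stokes' theorem and B2, and the last one by B2. Since $K$ is convex, $-r^d\Omega=\mathrm dW_r$ for some $W_r$. As $\Omega(g)=f$, the stated identity follows.

It remains to prove $\|\Omega\|\le Cr^{-d}\|g\|^{d-1}$. If $\|g\|\le r$, this follows from $\|\Omega\|\le C\|g\|/r^2$. Otherwise choose $T$ with $A(T)=(r/\|g\|)^{2-d}$. Submultiplicativity and B2 give

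$$A(t')\le Le^{-(t'-t)/L}A(t)\qquad(t\le t').$$

Hypothesis B3 reads $\Lambda_1^{2-d}A^{d-1}\le L$. Hence, for $t\le T$,

$$\Lambda_1(t)\le C(\|g\|/r)^{d-1}e^{-c(T-t)}.$$

This bounds the first two terms of (22) as required. The third is at most $Cr^{-2}\|g\|A(T)=Cr^{-d}\|g\|^{d-1}$. ∎

**Proof of Theorem 2.** Consider random points $Y_1,\dots,Y_{M+1}$ in $K$ and numbers $\tau_j\in[1,3]$. Put $G_j=\|g(Y_j)\|$ and $e_j=\|Y_{j+1}-\phi_{\tau_j}Y_j\|$. We first show that

$$M\ge\varepsilon^{-d}/3,\quad \mathbf E(e_j^2\mid Y_j)\le C\varepsilon^2\quad\Longrightarrow\quad \bar G:=\frac1M\sum_{j=1}^M\mathbf EG_j\le C\varepsilon. \tag{23}$$

Along a trajectory, $\|g\|$ changes by a factor of at most $e^{3L}$ in time $3$. So Lemma 3 gives

$$W_r(Y_{j+1})-W_r(Y_j)\le-c\,r^d\,\mathbf 1\{G_j\ge r\}+C\big(G_j^{d-1}e_j+e_j^d\big).$$

The oscillation of $W_r$ on $K$ is at most $C$, uniformly in $r$. Sum over $j$, take expectations and use Jensen's inequality. For every $r>0$,

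$$\frac{r^d}{M}\sum_jP\{G_j\ge r\}\le C\big(\varepsilon^d+\varepsilon\bar G^{\,d-1}\big)=:S^d .$$

Hence $\bar G\le\int_0^\infty\min(1,S^d/r^d)\,\mathrm dr=Sd/(d-1)$. It follows that $\bar G^{\,d}\le C(\varepsilon^d+\varepsilon\bar G^{\,d-1})$, which proves (23).

Next run (2) from a point $Y$, with steps at most $\gamma\le1$ whose sum is at most $3$. Let $z_t$ be the difference between $X^t$ and the trajectory from $Y$ at the corresponding time. The trajectory stays in $K$, the projection is nonexpansive, and the local Euler error is at most $C\gamma_t^2\|g(Y)\|$. Therefore

$$\mathbf E\|z_{t+1}\|^2\le(1+C\gamma_t)\,\mathbf E\|z_t\|^2+C\gamma_t^3\|g(Y)\|^2+\gamma_t^2\sigma^2 ,$$

and throughout the run

$$\mathbf E\|z_t\|^2\le C\big(\gamma^2\|g(Y)\|^2+\gamma\sigma^2\big). \tag{24}$$

(a) Divide $I$ into consecutive blocks whose step sums lie in $[1,3]$. Let $Y_j$ be the iterates at the block boundaries. By (24), the hypotheses of (23) hold. Also by (24), $\mathbf E\|g(X^t)\|\le C(\mathbf EG_j+\varepsilon)$ within block $j$. Summation gives (a).

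(b) Put $M=\lceil\varepsilon^{-d}\rceil$ and $n_0=\lceil1+\sigma^2\varepsilon^{-2}\rceil$. At $Y_j$, average $n_0$ observations and let $\hat G_j$ be the norm of the average. Then obtain $Y_{j+1}$ by making $n_j=n_0+\lceil\hat G_j/\varepsilon\rceil$ steps of (2), each of size $1/n_j$.

Given $Y_j$, the error $\hat G_j-G_j$ has mean square at most $\varepsilon^2$. Moreover,

$$G_j/n_j\le\varepsilon+|G_j-\hat G_j|,\qquad \sigma^2/n_j\le\varepsilon^2.$$

So (24) and (23) give $\bar G\le C\varepsilon$. The expected number of observations is at most $M(2n_0+2+\bar G/\varepsilon)\le CMn_0$.

Return a uniformly chosen $Y_j$, $j\le M$, and abort if the number of observations would exceed twenty times this bound. By Markov's inequality, the output has $\|g\|\le C\varepsilon$ with probability at least $0.9$. If $\sigma=0$, return instead the $Y_j$ with the smallest $G_j$. Replacing $\varepsilon$ by $\varepsilon/C$ completes the proof. ∎

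## 5 Conclusions

Under B1–B3 with $L\ge L_0(d)$ and fixed $\sigma>0$, the approach of [9] can be made quantitative with the dimension-free rate $n^{-1/(2+d)}$, and no procedure has a better rate. The optimal steps are determined by the Lyapunov dimension bound. As $d$ approaches $2$, the exponent in the required number of observations approaches the value $4$ known for general gradients.

Our examples have large dimension, and their Jacobians are bounded but have no common modulus of continuity. Their noise has bounded variance, but it is not bounded uniformly in $\varepsilon$. We have not determined the optimal number of observations in a fixed dimension, under a bound on second derivatives, or for uniformly bounded noise.
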